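# When Trained Linear Ensembles Need $1/\gamma$ Examples Rather than $1/\gamma^2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the linear combination of $P$ fixed classifiers which estimate class posterior probabilities. The weights minimize a convex criterion exactly on $N$ independent examples. Uniform margin bounds require $N\gg(\ln P)/\gamma^2$ for the generalization error to be controlled by the observed error at margin $\gamma$. We prove that for the trained combiner $N\gg(\ln P)^2/\gamma$ suffices, in expectation and for every distribution. For two categories, this holds with least squares and with cross-entropy. For any fixed number of categories, it holds with cross-entropy if the decision requires an absolute majority, or if the outputs are trained one against all. The order $1/\gamma$ is optimal up to logarithmic factors. We also show that the result fails for three jointly trained outputs under the largest-output rule.

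**Keywords:** Discrimination, classifier combination, margin, sample complexity, sparse approximation

## 1 Introduction

Guermeur and Paugam-Moisy [4] combine $P$ estimators of the posterior probabilities of $Q$ categories by a constrained Multivariate Linear Regression (MLR). Training minimizes the quadratic cost or the cross-entropy, but the quantity of interest is the recognition rate. They ask how many examples make the observed rate trustworthy. Their bound is linear in $P$, and they expect covering numbers to give much better ones.

Margin theory has since supplied such bounds. For a fixed $Q$, the generalization error of any convex combination exceeds its observed error at margin $\gamma$ by at most a term of order $\sqrt{\ln P/(N\gamma^2)}$ [14, 7]. For two categories, the exact form of these uniform bounds is now known [3, 10] (see also [6]). They say nothing about margins below $N^{-1/2}$.

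A trained combiner, however, is not an arbitrary combination. Breiman [1] observed that stacking uses few of the available predictors. Koltchinskii, Panchenko and Lozano [9, 8] obtained better bounds for combinations which happen to be sparse or clustered, and [8] leaves open why training should produce them.

We show that exact minimization forces such a structure, whatever the distribution, when the loss is a suitable convex function of one scalar output. At most points, the decision at margin $\gamma$ is reproduced by a linear combination of $O(\sqrt{N/\gamma})$ base functions, whereas the usual sampling argument needs $1/\gamma^2$. The smallest usable margin thus falls from $\sqrt{\ln P/N}$ to $(\ln P)^2/N$. To our knowledge, no earlier distribution-free bound that is polylogarithmic in $P$ goes below $N^{-1/2}$ for these combiners without a condition on the fitted weights.

Section 2 states the results for the MLR model, including the multiclass case in which the improvement fails. Sections 3 and 4 prove the upper bounds, and Section 5 the lower bounds.

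## 2 Specification of the problem

Let $\mu$ be a distribution on $Z=X\times\{1,\dots,Q\}$, with $Q\ge2$. Let $S=(z_i)=((x_i,y_i))$ be an $N$-sample drawn from $\mu$, and $\mu_S$ its empirical measure. The classifiers $f_1,\dots,f_P$ map $X$ to the unit simplex of $\mathbb R^Q$ and do not depend on $S$. The MLR model $\mathcal G$ of [4] consists of the functions $g$ with components

$$g_k(x)=\sum_{l,m}v_{k,l,m}f_{l,m}(x),$$

where $v\ge0$, the sum $\sum_kv_{k,l,m}$ depends only on $l$, and these $P$ sums add up to one.

Let $(e_k)$ be the canonical basis of $\mathbb R^Q$. Every stochastic matrix is a mixture of deterministic ones, so $\mathcal G$ is the convex hull of the $PQ^Q$ functions

$$h_{l,\pi}=\sum_mf_{l,m}\,e_{\pi(m)},\qquad \pi:\{1,\dots,Q\}\to\{1,\dots,Q\}.$$

The constants $e_k$ are among them. We consider three training procedures.

- **LS** minimizes $\sum_i\|e_{y_i}-g(x_i)\|^2$ over $\mathcal G$.
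- **CE** minimizes $-\sum_i\ln g_{y_i}(x_i)$ over $\mathcal G$.
- **OA** (one against all) chooses each $g_k$ separately, among the $k^{th}$ components of the functions of $\mathcal G$, to minimize $-\sum_{y_i=k}\ln g_k(x_i)-\sum_{y_i\ne k}\ln(1-g_k(x_i))$.

The first two are those of [4]. The third treats the categories separately, as in [15], so its outputs need not sum to one. In all cases, $\hat g$ is any measurable choice of an exact minimizer.

The margin of the largest-output rule is $g_y(x)-\max_{k\ne y}g_k(x)$. Let $R(g)$ be the probability that it is $\le0$, and $R_S(g)$ the corresponding frequency on $S$. Let $R_S^\gamma(g)$ be the frequency on $S$ of margins $<\gamma$.

The *absolute majority rule* selects a category only if its output exceeds $1/2$, and a rejection counts as an error. Its margin is $2g_y(x)-1$, from which $\bar R$ and $\bar R_S^\gamma$ are defined in the same way. On $\mathcal G$, the two rules coincide when $Q=2$.

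Throughout, $C$ denotes an absolute constant whose value may change from line to line.

**Theorem 1** *Let $d=\ln(PQ^Q)$. For all $\mu$, all classifiers, all $N\ge1$ and each fixed $\gamma\in(0,1]$:*

*(a) for $Q=2$, with LS or CE,*
$$\mathbb E\big(R(\hat g)-R_S^\gamma(\hat g)\big)_+\le C\left(\frac{d^2}{N\gamma}\right)^{1/4};$$

*(b) for every $Q$, with CE and the absolute majority rule,*
$$\mathbb E\big(\bar R(\hat g)-\bar R_S^\gamma(\hat g)\big)_+\le C\left(\frac{Qd^2}{N\gamma}\right)^{1/4};$$

*(c) for every $Q$, with OA and the largest-output rule,*
$$\mathbb E\big(R(\hat g)-R_S^\gamma(\hat g)\big)_+\le CQ^2\left(\frac{d^2}{N\gamma}\right)^{1/4}.$$

For a fixed $Q$, accuracy $\epsilon$ is thus reached with $O(d^2/(\gamma\epsilon^4))$ examples. The margin can be removed altogether by a very small random shift of the outputs.

**Corollary 1** *In cases (a) and (c), let $b\in\mathbb R^Q$ be uniform on $[0,\delta]^Q$ and independent of $S$, with $0<\delta\le1/4$. Then*

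$$\mathbb E\,\big|R(\hat g+b)-R_S(\hat g+b)\big|\le CQ^2\left(\frac{d^2}{N\delta}\right)^{1/5}.$$

The next theorem shows that the margin $1/N$ is the true limit, and that (a) does not extend to three categories.

**Theorem 2** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $N$, for LS as well as for CE.*

*(a) For $Q=2$ and each integer $1\le t\le N/3$, there are a distribution and $P\le N^{3t}$ classifiers such that, with probability at least $0.99$, every minimizer has $R\ge0.49$ and $R_S^\gamma=0$ for $\gamma=ct/N$.*

*(b) For $Q=3$, there are a distribution and $P\le N^4$ classifiers such that, with probability at least $0.99$, every minimizer has $R\ge1/2$ and $R_S^\gamma\le0.01$ for $\gamma=c/\sqrt N$.*

## 3 Structure of the optimal solutions

We work in a more general setting. A *scalar problem* consists of a finite dictionary $\Phi$ of measurable functions from $Z$ to $[0,1]$, and of a loss $\ell:[0,1]\to(-\infty,+\infty]$. We suppose that $\ln|\Phi|\le d$, with $d\ge1$. The loss is continuous, nonincreasing and finite on $(0,1]$. Wherever it is finite, it is of class $C^2$ and $\ell''\ge1$.

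For a sample $S$ of any size $n$, let $u_S$ be a measurably chosen minimizer, over the convex hull of $\Phi$, of

$$J_S(u)=\sum_{i=1}^n\ell(u(z_i)).$$

The minimum is assumed to be finite. By strict convexity, the fitted values $u_S(z_i)$ depend neither on the choice of the minimizer nor on the order of the sample.

A *score* is a function $s_S=u_S-\theta$ or $s_S=u_S^{(1)}+u_S^{(2)}-\theta$, built from one or two scalar problems and a constant $\theta\in[0,2]$. In particular, $|s_S|\le2$. Put $\kappa(t)=\sup_{[t/2,1]}\ell''$. We assume that, for some $q\ge1$, each problem involved satisfies:

**(A1)** for every sample, the averages of $|\ell'(u_S(z_i))|$ and of $\kappa(u_S(z_i))\,u_S(z_i)$ are at most $q$;

**(A2)** $|\ell'(t)|\ge1/2$ for $0<t\le\min(1,\theta+1/4)$.

Let $\mathcal S_j$ be the set of functions equal to a constant plus a linear combination of at most $j$ elements of the dictionaries. The coefficients are unrestricted.

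**Theorem 3** *Assume (A1) and (A2). Let $\gamma\in(0,1]$ and $\epsilon=(qd^2/(N\gamma))^{1/4}<1$. There is a random function $\tilde s\in\mathcal S_j$, with $j\le16\sqrt{qN/\gamma}$, such that*

$$\mathbb E\,(\mu+\mu_S)\left\{|\tilde s-s_S|\ge\tfrac14(|s_S|+\gamma)\right\}\le C\epsilon .$$

The proof rests on the influence of an example on its own fitted value. In this section, we show that small influences yield a sparse approximation. In the next one, we show that a sparse approximation in turn forces the influences to be small.

**Lemma 1** *Let $S'=(S,z)$. Then $u_{S'}(z)\ge u_S(z)$, and*

$$\sum_{i=1}^n\big(u_{S'}(z_i)-u_S(z_i)\big)^2\le|\ell'(u_{S'}(z))|\,\big(u_{S'}(z)-u_S(z)\big).$$

*Proof.* Write $u_i=u_S(z_i)$ and $u_i'=u_{S'}(z_i)$. Adding the first-order optimality conditions of the two problems gives

$$\sum_i\big(\ell'(u_i')-\ell'(u_i)\big)(u_i'-u_i)\le-\ell'(u_{S'}(z))\,\big(u_{S'}(z)-u_S(z)\big).$$

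The inequality follows from $\ell''\ge1$. It implies the first claim unless $\ell'(u_{S'}(z))=0$. In that case $u_{S'}(z)=1$, and the claim is obvious. $\square$

Fix $S$ of size $n\ge2$. Let $\Omega$ be the disjoint union of $Z$ and $\{1,\dots,n\}$, with the measure $\bar\mu=\mu+\mu_S$ of total mass 2. A function on $Z$ is evaluated at the index $i$ through $z_i$. Each point of $\Omega$ has a score $s^-$ when it is left out of the sample and a score $s^+$ when it is included:

$$(s^-,s^+)=\big(s_S(z),\,s_{(S,z)}(z)\big)\ \text{ at }z\in Z,\qquad (s^-,s^+)=\big(s_{S\setminus i}(z_i),\,s_S(z_i)\big)\ \text{ at }i.$$

We define $u^-$ and $u^+$ in the same way for each scalar problem. For $\tau>0$, put

$$\Delta=s^+-s^-,\qquad D_\tau=|s^-|+|s^+|+\tau,\qquad \Lambda(\tau)=\int\frac{\Delta}{D_\tau}\,d\bar\mu .$$

By Lemma 1, $0\le u^+-u^-\le\Delta\le D_\tau$.

Consider one of the problems. Write $u=u_S=\sum_\phi\alpha_\phi\phi$, where $\alpha$ is a probability vector, and $u_i=u(z_i)$. Define vectors of $\mathbb R^n$ by

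$$a_\phi=\left(\sqrt{\kappa(u_i)}\,(\phi(z_i)-u_i)\right)_{1\le i\le n}.$$

A variable with values in $[0,1]$ has variance at most its mean. Hence (A1) gives

$$\sum_\phi\alpha_\phi\|a_\phi\|^2\le qn. \tag{1}$$

The next lemma says that, at a point of small influence, the base functions can be reconstructed linearly from their values on the sample. It was suggested by the identity between total self-influence and the dimension of the active face in Gaussian regression [12].

**Lemma 2** *At every point $\omega\in\Omega$ where $u^+\le\theta+1/8$, there is a vector $\beta(\omega)\in\mathbb R^n$ such that the remainders $r_\phi=\phi-u-\langle\beta,a_\phi\rangle$ satisfy*

$$\|\beta\|^2+\sum_\phi\alpha_\phi|r_\phi|\le4\Delta .$$

*Proof.* For $\zeta\in[-1,1]^\Phi$, let

$$w=\tfrac14\sum_\phi\alpha_\phi\zeta_\phi(\phi-u),\qquad a_\zeta=\sum_\phi\alpha_\phi\zeta_\phi a_\phi .$$

Then $|w|\le1/8$. The functions $u\pm w$ are convex combinations with weights $\alpha_\phi(1\pm\frac14(\zeta_\phi-\bar\zeta))\ge\alpha_\phi/2$, where $\bar\zeta=\sum_\phi\alpha_\phi\zeta_\phi$. Both are feasible, so the derivative of $J_S$ at $u$ along $w$ vanishes. Both are at least $u/2$, so Taylor's formula gives

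$$J_S(u\pm w)\le J_S(u)+\|a_\zeta\|^2/32. \tag{2}$$

We claim that

$$w(\omega)\le\Delta+\|a_\zeta\|^2/16. \tag{3}$$

We may suppose that $w(\omega)>u^+-u^-$.

If $\omega=z\in Z$, compare $u_{(S,z)}$ with $u+w$ on the sample $(S,z)$. Since $J_S(u_{(S,z)})\ge J_S(u)$, inequality (2) yields

$$\ell(u^+)-\ell(u^-+w(\omega))\le\|a_\zeta\|^2/32 .$$

If $\omega=i$, we have $J_S(u)\le J_S(u_{S\setminus i})\le J_{S\setminus i}(u-w)+\ell(u^-)$, and (2) yields

$$\ell(u^+-w(\omega))-\ell(u^-)\le\|a_\zeta\|^2/32 .$$

In both cases, the left-hand side is the decrease of $\ell$ on an interval of length $w(\omega)-(u^+-u^-)$ contained in $[0,\min(1,\theta+1/4)]$. Assumption (A2) then gives (3).

Multiplied by 4, inequality (3) reads

$$\min_{\beta\in\mathbb R^n}\Big\{\|\beta\|^2+\sum_\phi\alpha_\phi\zeta_\phi\big(\phi(\omega)-u(\omega)-\langle\beta,a_\phi\rangle\big)\Big\}\le4\Delta .$$

The expression in braces is convex in $\beta$ and affine in $\zeta$, which ranges over a compact cube. Maximizing over $\zeta$ and applying the minimax theorem proves the lemma. The optimal $\beta$ is unique and depends continuously on $(\phi(\omega))_\phi$, so it is measurable. $\square$

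We shall use the following case of the column selection theorem of Guruswami and Sinop [5]. *Given finitely many vectors of a Hilbert space and a subspace $\mathcal L$ of dimension $k$, one can select at most $2k$ of them so that the sum of the squared distances of all the vectors to the span of those selected is at most twice the sum of their squared distances to $\mathcal L$.*

We combine it with Maurey's sampling argument [13]. The idea of keeping a finite-dimensional part and sampling only the rest also appears in [8].

**Lemma 3** *Let $1/(qn)\le\tau\le n$, $\rho=\sqrt{qn/\tau}$ and $L\ge1$. Given $S$, there is a random function $\tilde s\in\mathcal S_{16L\rho}$, with pointwise mean $s_S$, such that*

$$\int\frac{\operatorname{Var}\tilde s}{D_\tau^2}\,d\bar\mu\le\frac CL\left(\Lambda(\tau)+(qn\tau)^{-1/2}\right).$$

*Proof.* We treat each scalar problem independently and add the results. Write $D=D_\tau$ and $\Lambda=\Lambda(\tau)$, and work in the Hilbert space $L^2(D^{-2}\bar\mu)$. Note that $\rho\ge1$.

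Where $u^+>\theta+1/8$, put $\beta=0$ and $r_\phi=\phi-u$. At these points $D\ge1/8+\tau$, so $D^2\ge\tau/2$. Also $\sum_\phi\alpha_\phi r_\phi^2\le1/4$. Their total contribution to $\sum_\phi\alpha_\phi\|r_\phi\|^2$ is therefore at most $1/\tau$.

Let $c_\phi=1+\|a_\phi\|/\sqrt{qn}$. By (1), $\bar c=\sum_\phi\alpha_\phi c_\phi\le2$. At the points covered by Lemma 2, since $qnD\ge1$,

$$|r_\phi|\le1+2\sqrt\Delta\,\|a_\phi\|\le2c_\phi\sqrt{qnD}.$$

Consequently, at these points,

$$\frac1{D^2}\sum_\phi\frac{\alpha_\phi}{c_\phi}r_\phi^2\le\frac{8\Delta\sqrt{qnD}}{D^2}\le8\rho\,\frac\Delta D .$$

Let $\Pi$ be the projector on the $\min(n,\lceil\rho\rceil)$ leading eigenvectors of $\sum_\phi\alpha_\phi a_\phi a_\phi^T$. By (1), the other eigenvalues are at most $qn/\rho=\rho\tau$. Thus, everywhere on $\Omega$,

$$\frac1{D^2}\sum_\phi\alpha_\phi\langle\beta,(I-\Pi)a_\phi\rangle^2\le\frac{4\Delta\rho\tau}{D^2}\le4\rho\,\frac\Delta D .$$

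All the functions $u+\langle\beta,\Pi a_\phi\rangle$ lie in one subspace $\mathcal L$ of dimension at most $\lceil\rho\rceil+1\le3\rho$. The three estimates above give

$$\sum_\phi\frac{\alpha_\phi}{c_\phi}\operatorname{dist}(\phi,\mathcal L)^2\le24\rho\Lambda+2/\tau .$$

Apply the column selection theorem to the vectors $\sqrt{\alpha_\phi/c_\phi}\,\phi$. We obtain at most $6\rho$ elements of $\Phi$ and, for each $\phi$, a linear combination $\phi^*$ of these elements, such that

$$\sum_\phi\frac{\alpha_\phi}{c_\phi}\|\phi-\phi^*\|^2\le48\rho\Lambda+4/\tau .$$

Draw $j=\lceil L\rho\rceil$ independent elements $\phi_t$ of $\Phi$ with probabilities $\alpha_\phi c_\phi/\bar c$, and put

$$\tilde u=\sum_\phi\alpha_\phi\phi^*+\frac1j\sum_{t=1}^j\frac{\bar c}{c_{\phi_t}}(\phi_t-\phi_t^*).$$

This function has pointwise mean $u$ and involves at most $8L\rho$ elements of $\Phi$. Moreover,

$$\mathbb E\|\tilde u-u\|^2\le\frac{\bar c}j\,(48\rho\Lambda+4/\tau).$$

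Since $\rho\tau=\sqrt{qn\tau}$, the lemma follows. $\square$

## 4 Complexity control

For a class of sets of VC dimension $v$ and an $n$-sample, the expected supremum of $|\mu-\mu_S|$ over the class is at most $C\sqrt{v/n}$ (see [2]). By Sauer's lemma, the sets $\{\tilde s>t\}$, with $\tilde s\in\mathcal S_j$ and $t\in\mathbb R$, have at most

$$(2e^d)^j\left(\frac{em}{j+1}\right)^{j+1} \tag{4}$$

traces on $m>j$ points. Their VC dimension is thus at most $Cjd$, and

$$\mathbb E\sup_{\tilde s\in\mathcal S_j,\;t}\big|(\mu-\mu_S)\{\tilde s>t\}\big|\le C\sqrt{jd/n}. \tag{5}$$

Put $\epsilon_n(\tau)=(qd^2/(n\tau))^{1/4}$. With the notation of Lemma 3, $\epsilon_n(\tau)=\sqrt{\rho d/n}$.

For an $n$-sample $S$ and an independent example $z$, consider $s^-=s_S(z)$ and $s^+=s_{(S,z)}(z)$, and let $H_n(\tau)=\mathbb E[\Delta/D_\tau]$. The fitted values do not depend on the order of the sample, so for $n\ge2$

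$$\mathbb E\Lambda(\tau)=H_n(\tau)+H_{n-1}(\tau). \tag{6}$$

**Lemma 4** *For all $n\ge1$ and $\tau>0$, $H_n(\tau)\le C\epsilon_n(\tau)$.*

*Proof.* Let $\Psi_\tau$ be the set of $C^2$ functions $\psi$ on $\mathbb R$ such that $|\psi|\le1$, $|\psi'|\le1/\tau$, $|\psi''|\le1/\tau^2$, and $\psi'=0$ outside $[-\tau,\tau]$. Define

$$F_n(\tau)=\frac1\tau\,\mathbb E\,\operatorname{length}\big([s^-,s^+]\cap[-\tau,\tau]\big),\qquad G_n(\tau)=\sup_{\psi\in\Psi_\tau}\mathbb E\big|(\mu-\mu_S)\psi(s_S)\big| .$$

Both quantities are at most $\min(2,4/\tau)$. For a fixed $n_0$, the number

$$A=\sup_{n\le n_0,\ \tau>0}\frac{\max(F_n(\tau),G_n(\tau))}{\epsilon_n(\tau)}$$

is therefore finite.

Let $i\ge0$ be the least integer with $2^i\tau\ge D_\tau$. Then $[s^-,s^+]\subset[-2^i\tau,2^i\tau]$ and $2^i\tau<2D_\tau$. Hence, for $n\le n_0$,

$$H_n(\tau)\le2\sum_{i\ge0}F_n(2^i\tau)\le CA\,\epsilon_n(\tau). \tag{7}$$

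It remains to bound $A$ by an absolute constant.

Write $\epsilon=\epsilon_n(\tau)$. If $\epsilon\ge1$ or $\tau>n$, the ratio defining $A$ is at most 4. We thus suppose that $\epsilon<1$ and $\tau\le n$. Then $n\tau>1$ and $n\ge2$, and Lemma 3 applies. Let $K\ge1$ be a parameter and $W=K\tau$. The constants $C$ below depend neither on $K$ nor on $A$.

*Bound on $G_n$.* Take $\tilde s$ from Lemma 3 with $L=K^3$. Let $\tilde{\mathbb E}$ be the expectation over its draw, and write $s=s_S$. For $\psi\in\Psi_\tau$, at every point,

$$|\tilde{\mathbb E}\psi(\tilde s)-\psi(s)|\le\frac{18\operatorname{Var}\tilde s}{(|s|+\tau)^2}.$$

When $|s|\le2\tau$, this follows from Taylor's formula and $\tilde{\mathbb E}\tilde s=s$. Otherwise, it follows from Chebyshev's inequality, because $\psi$ is constant within distance $(|s|+\tau)/3$ of $s$.

The set $\{\Delta>D_W/2\}$ has $\bar\mu$-measure at most $2\Lambda(W)$. Since $s$ is one of $s^-$ and $s^+$, we always have $D_W\le2|s|+\Delta+W$. Outside this set, therefore,

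$$D_\tau\le D_W\le4|s|+2W\le4K(|s|+\tau). \tag{8}$$

As $(qn\tau)^{-1/2}\le\epsilon$, Lemma 3 gives

$$\int|\tilde{\mathbb E}\psi(\tilde s)-\psi(s)|\,d\bar\mu\le4\Lambda(W)+\frac CK\big(\Lambda(\tau)+\epsilon\big).$$

On the other hand, $\psi(\tilde s)=\psi(-\tau)+\int\psi'(t)\mathbf 1\{\tilde s>t\}\,dt$, with $\int|\psi'|\le2$. By (5), $\mathbb E|(\mu-\mu_S)\psi(\tilde s)|\le CK^{3/2}\epsilon$. Using (6) and (7), we obtain

$$G_n(\tau)\le C\big(K^{3/2}+AK^{-1/4}\big)\epsilon_n(\tau). \tag{9}$$

In view of the trivial cases, (9) holds for all $n\le n_0$ and all $\tau>0$.

*Bound on $F_n$.* Fix a nondecreasing $C^2$ function $\sigma$, equal to the sign function outside $[-2,2]$, with $\sigma'\ge1/2$ on $[-1,1]$. Fix a $C^2$ function $\chi_0$ with values in $[0,1]$, equal to 1 on $[-2,2]$ and to 0 outside $[-4,4]$. Put

$$\eta(t)=\tfrac12\big(\sigma(t/\tau)-\sigma(t/W)\big),\qquad\chi(t)=\chi_0(t/W).$$

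Then $|\eta|\le\chi$, and both functions are $C/\tau$-Lipschitz. Since $s^+\ge s^-$,

$$F_n(\tau)\le2\,\mathbb E\big[\sigma(s^+/\tau)-\sigma(s^-/\tau)\big]\le4\,\mathbb E\big[\eta(s^+)-\eta(s^-)\big]+CF_n(2W). \tag{10}$$

The scores $s^-$ and $s^+$ come from samples of different sizes, so (9) does not compare them directly. For any sample $T$, we introduce the ratio

$$\Gamma(T)=\frac{\mu_T\,\eta(s_T)}{\mu_T\,\chi(s_T)+\epsilon}.$$

It is a symmetric function of $T$. It satisfies $|\Gamma|\le1$ and $|\mu_T\eta(s_T)-\Gamma(T)\mu_T\chi(s_T)|\le\epsilon$. With $S'=(S,z)$, exchangeability gives

$$\big|\mathbb E[\eta(s^+)-\Gamma(S')\chi(s^+)]\big|\le\epsilon. \tag{11}$$

Integrating over $z$, and then replacing $\mu$ with $\mu_S$, gives

$$\big|\mathbb E[\eta(s^-)-\Gamma(S)\chi(s^-)]\big|\le\epsilon+C\big(G_n(2\tau)+G_n(2W)+G_n(4W)\big). \tag{12}$$

If $\chi(s^-)$ and $\chi(s^+)$ are both nonzero, then $\Delta\le8W$. Hence

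$$|\Gamma(S')\chi(s^+)-\Gamma(S)\chi(s^-)|\le|\chi(s^+)-\chi(s^-)|+\mathbf 1\{\Delta\le8W\}\,|\Gamma(S')-\Gamma(S)|. \tag{13}$$

The first term has expectation at most $CF_n(4W)$. For the second, the denominators are at least $\epsilon$ and $|\Gamma|\le1$, so

$$|\Gamma(S')-\Gamma(S)|\le\frac C\epsilon\left(\frac1n+\frac1{n\tau}\sum_{i=1}^n|s_{S'}(z_i)-s_S(z_i)|\right).$$

On $\{\Delta\le8W\}$, Lemma 1 and the Cauchy-Schwarz inequality show that each scalar problem contributes at most $\sqrt{8nW|\ell'(u^+)|}$ to this sum. By (A1) and exchangeability, $\mathbb E|\ell'(u^+)|\le q$. Since $\tau\le n$, we also have $1/n\le(n\tau)^{-1/2}\le\epsilon^2$. The second term of (13) thus has expectation at most

$$\frac C\epsilon\left(\frac1n+\sqrt{\frac{Kq}{n\tau}}\right)\le C\sqrt K\,\epsilon .$$

By the definition of $A$, $F_n(2W)$ and $F_n(4W)$ are at most $AK^{-1/4}\epsilon$. Gathering (9) to (13), we find that $F_n(\tau)$ also satisfies a bound of the form (9). Therefore

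$$A\le C\big(K^{3/2}+AK^{-1/4}\big).$$

Choose for $K$ an absolute constant such that $CK^{-1/4}\le1/2$. Since $A$ is finite, it is bounded by an absolute constant, whatever $n_0$. $\square$

*Proof of Theorem 3.* Apply Lemma 3 with $n=N$, $\tau=\gamma$ and $L=1$. By (8) with $K=1$, we have $D_\gamma\le4(|s_S|+\gamma)$ outside a set of measure at most $2\Lambda(\gamma)$. By Chebyshev's inequality, the quantity to be bounded is at most $C(\mathbb E\Lambda(\gamma)+\epsilon)$. We conclude by (6) and Lemma 4. $\square$

*Proof of Theorem 1.* We first check the assumptions.

For $Q=2$, the quadratic cost is $\ell(g_y)$ with $\ell(t)=2(1-t)^2$. It satisfies (A1) with $q=4$, and (A2) for $\theta\le5/8$.

For $\ell=-\ln$, (A2) always holds and $\kappa(t)=4/t^2$. Suppose that a constant $1/Q'$ belongs to the convex hull of the dictionary. Optimality in the direction of this constant gives $\frac1n\sum_i1/u_S(z_i)\le Q'$, so (A1) holds with $q=4Q'$.

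We may suppose that the parameter $\epsilon$ of Theorem 3 is less than 1, since the bounds are otherwise trivial. Outside the exceptional set of that theorem,

$$s_S\le0\ \Longrightarrow\ \tilde s\le\gamma/4\ \Longrightarrow\ s_S<\gamma. \tag{14}$$

Together with (5), this yields

$$\mathbb E\big(\mu\{s_S\le0\}-\mu_S\{s_S<\gamma\}\big)_+\le C\epsilon. \tag{15}$$

For (a) and (b), take the dictionary of the functions $(x,y)\mapsto(h_{l,\pi})_y(x)$, and $\theta=1/2$. Its convex hull contains the constant $1/Q$. The margin is $2s_S$, so (15), applied with $\gamma/2$, proves both statements.

For (c), define $u^{(k)}(x,y)$ as $\hat g_k(x)$ if $y=k$, and as $1-\hat g_k(x)$ otherwise. This function solves a scalar problem with $\ell=-\ln$ and $Q'=2$. On the examples of category $k$, the score $s_{km}=u^{(k)}+u^{(m)}-1$ equals $\hat g_k-\hat g_m$.

Apply Theorem 3 to each pair $k\ne m$. The exceptional sets have total expected measure at most $CQ^2\epsilon$. By (14), it remains to compare $\mu$ and $\mu_S$ on the $Q$ sets

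$$\{y=k\}\cap\bigcup_{m\ne k}\{\tilde s_{km}\le\gamma/4\}.$$

For each $k$, the number of traces of such sets is at most the $Q^{th}$ power of (4). Since $d\ge\ln Q$, their VC dimension is at most $CQjd$. The $Q$ comparisons thus cost at most $CQ^{3/2}\epsilon$ in total. $\square$

*Proof of Corollary 1.* Condition on $b$. On category $k$, the difference $\hat g_k+b_k-\hat g_m-b_m$ is twice a score with $\theta\in[3/8,5/8]$ in case (a). In case (c), it is a score with $\theta\in[3/4,5/4]$. Call this score $s_{km}$.

Outside its exceptional set and the set $\{|s_{km}|<\gamma\}$, the approximation given by Theorem 3 has the same sign as $s_{km}$. Given $S$ and a point, the probability over $b$ that $|s_{km}|<\gamma$ is at most $4\gamma/\delta$. The preceding argument, with threshold 0, therefore bounds the expected absolute difference by

$$CQ^2\left(\big(d^2/(N\gamma)\big)^{1/4}+\gamma/\delta\right).$$

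If $d^2\le N\delta$, take $\gamma=\delta\,(d^2/(N\delta))^{1/5}$. Otherwise there is nothing to prove. $\square$

## 5 Lower bounds

In the examples which prove Theorem 2, the description $x$ contains a uniformly random ordering of the categories. The first category in this ordering is the true one, and outputs are listed in that order. The other components of $x$ are independent of the ordering and of each other.

All the classifiers lie within uniform distance $\lambda_0$ of a reference function $p$.

- For $Q=2$, a fair bit divides $X$ into two halves, with $p=(1/2,1/2)$ on the first and $p=(3/4,1/4)$ on the second.
- For $Q=3$, $p=(2/5,2/5,1/5)$.

**Lemma 5** *If $\lambda_0\le1/20$ is a sufficiently small absolute constant then, with probability tending to 1 as $N\to\infty$, every LS or CE minimizer over $\mathcal G$ is a convex combination of the $f_l$.*

*Proof.* Let $r(z;g)$ be the negative gradient of the loss with respect to the output, that is $2(e_y-g(x))$ or $e_y/g_y(x)$. Put $M_{km}=\mathbb E[r_k(z;p)p_m(x)]$, where $k$ and $m$ are the original labels. By symmetry, for $k\ne m$,

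$$Q(Q-1)(M_{mm}-M_{km})=\mathbb E\Big[Q\langle r,p\rangle-\sum_jr_j\Big].$$

The right-hand side is $2Q\,\mathbb E[p_y-\|p\|^2]$ for LS and $\mathbb E[Q-1/p_y]$ for CE. It is positive in all four cases.

Let $g$ minimize the criterion over the convex hull of the $f_l$. The averages $N^{-1}\sum_ir_k(z_i;g)f_{l,m}(x_i)$ differ by $O(\lambda_0)$, uniformly in $l$, from the empirical version of $M_{km}$. With probability tending to 1, they are thus strictly largest at $k=m$, for all $l$ and $m$.

If $\pi$ is not the identity, the derivative of the criterion at $g$ towards $h_{l,\pi}$ then strictly exceeds the derivative towards $f_l$, which is nonnegative. By convexity, any combination giving positive weight to such an $h_{l,\pi}$ is strictly worse than $g$. $\square$

*Proof of Theorem 2(a).* Let $x$ contain an index $a$, uniform on $\{1,\dots,N^3\}$. For each subset $T$ of $t$ indices, define a classifier $f_T$ equal to $p$ on the second half. On the first half, it gives the true category the probability

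$$\frac12+\lambda_0\left(\mathbf 1\{a\in T\}-\frac t{2N}\right).$$

With probability tending to 1, the observed indices are distinct and $N'\ge N/3$ examples fall in the first half.

For a convex combination, let $w(a)$ be the total weight of the subsets containing $a$, so that $\sum_aw(a)=t$. The loss is strictly convex and strictly decreasing in the probability of the true category. The minimum is therefore attained exactly when $w=t/N'$ on the $N'$ indices observed in the first half, and $w=0$ elsewhere. These values are feasible: take the uniform mixture of the subsets of $t$ such indices.

All the training margins are then at least $\lambda_0t/N$. Every point of the first half carrying another index is misclassified, so $R\ge(1-N^{-2})/2$. $\square$

*Proof of Theorem 2(b) for LS.* Let $x$ contain $N^3$ uniform signs $x^l$. Put $\lambda=\lambda_0/6$, $\xi=\lambda/\sqrt N$ and

$$w=(-1+\xi,\,-4-\xi,\,5).$$

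The classifiers are $p\pm\lambda x^lw$. Their convex combinations are the functions $p+t(x)w$, where $t(x)=\lambda\sum_lc_lx^l$ and $\|c\|_1\le1$. The first two outputs differ by $(3+2\xi)t(x)$, which is a symmetric random variable. Hence $R\ge1/2$ for every combination.

The direction $w$ is almost orthogonal to the residual: $\langle e_1-p,w\rangle=\xi$. The loss of each example is thus minimal exactly at

$$t(x_i)=t^*=\xi/\|w\|^2\in[\xi/50,\ \xi/42].$$

Let $\Xi$ be the $N\times N^3$ matrix of the observed signs. We have $\mathbb E\|N^{-3}\Xi\Xi^T-I\|_F^2\le1/N$. With probability tending to 1, therefore, $\Xi\Xi^T\succeq\frac12N^3I$. The solution of $\Xi c=(1,\dots,1)^T$ of least Euclidean norm then satisfies $\|c\|_1\le N^{3/2}\|c\|\le\sqrt{2N}$.

Since $t^*\sqrt{2N}\le\lambda$, the value $t^*$ can be reached on all the examples at once, and every minimizer reaches it. All its training margins are at least $3\lambda/(50\sqrt N)$. $\square$

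*Proof of Theorem 2(b) for CE.* Fix $j_0$ such that the expected maximum of $j_0$ independent standard Gaussian variables exceeds 10. Let $x$ contain a uniform index $a\in\{1,\dots,N^3\}$, and uniform signs $x^{b,j}$ for $b\le N^3$ and $j\le j_0$. Put $\lambda=\lambda_0/6$, and let $0<\xi\le\lambda/2$ be chosen below. The first output of the classifier $f_{b,j}$ is

$$\frac25+\lambda\mathbf 1\{a=b\}+\xi\left(x^{b,j}+\frac j{j_0N}\right).$$

The second output is the first minus $\lambda x^{b,j}$, and the third completes the sum to one. The combination with weights $\alpha_{b,j}$ has margin $\lambda\sum\alpha_{b,j}x^{b,j}$. This variable is symmetric, so $R\ge1/2$.

Consider a sample whose indices $a_1,\dots,a_N$ are distinct, an event of probability tending to 1. For $\xi=0$, the minimizers give total weight $1/N$ to each observed value of $b$. By compactness, as $\xi\to0$, the total weights of all the minimizers tend uniformly to these values. Their fitted values $u_i$ all tend to $2/5+\lambda/N$.

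For $\xi>0$ and a given $b$, a classifier of positive weight must maximize

$$\sum_iu_i^{-1}\left(x_i^{b,j}+\frac j{j_0N}\right)$$

over $j$. For small $\xi$, it is thus the unique maximizer $j(b)$ of $\sum_ix_i^{b,j}+j/j_0$.

There are finitely many samples. We can therefore fix $\xi>0$ such that, for all samples with distinct indices and all minimizers, the margin of $x_i$ is within $\lambda/\sqrt N$ of $\lambda m_i$, where

$$m_i=\frac1N\sum_{b\in\{a_1,\dots,a_N\}}x_i^{b,j(b)} .$$

Given the indices, the terms of this sum are independent signs. By symmetry in $i$, their common mean is $N^{-1}\mathbb E\max_j\sum_ix_i^{b,j}$. By the central limit theorem and uniform integrability, this mean exceeds $10/\sqrt N$ for large $N$.

Hoeffding's inequality gives $\Pr\{m_i\le5/\sqrt N\}\le e^{-25/2}$. By Markov's inequality, with conditional probability greater than $0.999$, at least $99\%$ of the training margins are at least $4\lambda/\sqrt N$. $\square$

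## 6 Discussion

The control of the recognition rate obtained here comes from the optimization itself. No penalty is added, and the LS and CE outputs are the usual estimates of the posterior probabilities.

The argument is not specific to the MLR model. Any $C^2$ loss with $\ell'<0$ and $\ell''>0$ on $[0,1]$ satisfies (A1) and (A2) after multiplication by a constant. Bound (15) thus applies to two-category votes over a finite dictionary which minimize the logistic or the exponential loss at a fixed scale, as in regularized boosting [11]. The value of $q$ then depends on the loss and on the scale.

The results also separate the two-category and multiclass problems. With three jointly trained outputs, the margin can move in a direction along which the loss is almost stationary, and Theorem 2(b) exploits this direction. The absolute majority rule and one-against-all training both remove it. The latter is regarded in [4] as a heuristic, but in this respect it has a guarantee which joint training lacks.

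Our bounds hold in expectation, for a margin fixed in advance, and give probability statements through Markov's inequality. For a fixed $Q$, they improve on the uniform rate $\sqrt{d/(N\gamma^2)}$ when $\gamma\ll N^{-1/3}$. We do not claim that the exponent $1/4$ or the powers of $d$ and $Q$ are optimal.

Finally, the example of Theorem 2(a) uses classifiers whose outputs are close to $1/2$. We do not know whether, for two-category classifiers with outputs in $\{0,1\}$, both the margin and the random shift of Corollary 1 can be dispensed with.
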